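# A Short Proof of the Performance Bound for Robust Convex Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering fits a data matrix by the sum of a clustering component and a row-sparse outlier component. Wang, Gong, Chang, Huang and Zhou stated a bound on the error of this fit. Their argument rests on a restricted eigenvalue assumption and on a lemma whose proof is omitted. In this paper we give a short, self-contained proof of the bound, with the same constants and a smaller failure probability. The proof reads the optimality conditions one feature at a time. We also observe that the original assumption can never be satisfied, so that the theorem as printed is vacuous. Our theorem needs only two satisfiable numerical inequalities, both implied by that assumption. Explicit examples show that the constants in these two inequalities are best possible.**

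## I. Introduction

Convex clustering assigns a centroid to each data point and merges centroids through a fusion penalty [4]. A few corrupted features can distort the result. Wang *et al.* [9] therefore introduced *robust convex clustering* (RCC), which adds a row-sparse component to absorb such features. Their main theorem bounds the distance between the fitted matrix and the noiseless data.

The argument in [9] first compares objective values and bounds the rows and the columns of the noise. This controls the error of the fit by the errors of its two components. Those errors are then bounded by a lemma that uses a restricted eigenvalue assumption. The lemma is not proved there, and the reader is referred to a similar result in [3].

In this paper we avoid estimating the two components separately. Apart from noise, the error in any feature is at most the group lasso parameter. In a clean feature it is also at most the contribution of the fusion terms that join different true clusters. Summing over features gives a deterministic bound, and a single chi-squared estimate controls the noise.

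The statement itself needs some care. The assumption in [9] fails for every data set, because the two components can cancel. This makes the printed theorem true for a trivial reason that says nothing about RCC. We therefore prove the same inequality under a weaker hypothesis that can be satisfied, and we show that this hypothesis cannot be dropped.

Section II reviews related work. Section III gives the model and its optimality conditions, and Section IV states the bound. Section V shows that it is sharp, and Section VI concludes. The complete proof is in the Appendix and does not depend on Section V.

## II. Related Work

### A. Convex clustering

Tan and Witten [8] bounded the prediction error of convex clustering with uniform weights. We use the same elementary fact as their Lemma 1, namely that the pairwise difference operator has norm $\sqrt n$. Rosen and Xu [6] extended their analysis to connected weighted graphs. These bounds involve the distances between the true centroids and have no outlier component. Treating within-cluster and between-cluster terms of the optimality conditions separately is familiar from recovery proofs, such as that of Sun, Toh and Yuan [7].

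### B. Robustness and proximal denoising

The analysis in [9] follows the robust multi-task analysis of Gong, Ye and Zhang [3], whose assumption is of the restricted eigenvalue type [2]. We know of no other proof of the bound in [9]. A matrix with one nonzero entry is a standard obstruction to separating two components; see Agarwal, Negahban and Wainwright [1]. We test the assumption on such a matrix.

The closest argument to ours is that of Oymak and Hassibi [5, Lemma 4.2], who bound the error of a proximal estimator through the monotonicity of subgradients. Applying their lemma to RCC would require a small subgradient of the infimal convolution of the two penalties at the true signal. The true components need not attain that infimum, so they do not directly supply one. We borrow the inner product step of their proof and apply it row by row, with a case distinction that handles the outlier component.

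## III. Robust Convex Clustering

### A. Formulation

For a matrix $M\in\mathbb R^{d\times n}$, write $M_j$ for its $j$-th column (a data point) and $M^i$ for its $i$-th row (a feature). The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_j$ is the $j$-th standard basis vector of $\mathbb R^n$. Given $\alpha,\beta>0$ and weights $0\le w_{jk}\le g$, RCC solves

$$
\min_{P,Q}\ \tfrac12\|X-P-Q\|_F^2+\alpha\sum_{j<k}w_{jk}\|P_j-P_k\|+\beta\sum_i\|Q^i\|. \tag{1}
$$

As in the analysis of [9], the fusion norm is Euclidean and the data follow the model

$$
X=P^*+Q^*+\delta. \tag{2}
$$

Here $P^*$ has at most $r$ nonzero columns and $Q^*$ has at most $c$ nonzero rows, where $1\le r\le n$ and $1\le c\le d$. The entries of $\delta$ are independent $\mathcal N(0,\sigma^2)$ variables. For a pair $(\hat P,\hat Q)$, define the error and the residual by

$$
\Delta=(\hat P+\hat Q)-(P^*+Q^*),\qquad Z=X-\hat P-\hat Q=\delta-\Delta .
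$$

### B. Optimality conditions

The objective is finite and convex, so $(\hat P,\hat Q)$ is a global minimizer exactly when zero is a subgradient there. In the variable $P$, this means that there are vectors $u_{jk}\in\mathbb R^d$ with

$$
Z=\alpha\sum_{j<k}w_{jk}u_{jk}(\mathbf e_j-\mathbf e_k)^T,\qquad \|u_{jk}\|\le1,\qquad \hat P_j-\hat P_k=\|\hat P_j-\hat P_k\|\,u_{jk}. \tag{3}
$$

In the variable $Q$, it means that every row satisfies

$$
\|Z^i\|\le\beta,\qquad \langle Z^i,\hat Q^i\rangle=\beta\|\hat Q^i\|. \tag{4}
$$

## IV. Theoretical Analysis

For $t>0$, put

$$
\lambda=\sigma\sqrt{n(d+t)},\qquad \varepsilon=\exp\Big(-\tfrac12\big(t-d\log(1+\tfrac td)\big)\Big)<1 .
$$

**Theorem 1.** *Let $\alpha\ge\lambda$ and $\beta>0$. With probability at least $1-\varepsilon^n$, every global minimizer of Eq. (1) satisfies*

$$
\|\Delta\|_F\le\alpha(gn+1)\sqrt r+\beta\sqrt c. \tag{5}
$$

*On the same event it satisfies*

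$$
\begin{aligned}
\frac12\|\Delta\|_F^2\le{}&\alpha(gn+1)\frac{(\gamma_1+1)\sqrt r}{\kappa_1}\left(\frac{2\alpha\sqrt r}{\kappa_1}+\frac{2\beta\sqrt c}{\kappa_2}\right)\\
&+2\beta\frac{(\gamma_2+1)\sqrt c}{\kappa_2}\left(\frac{2\alpha\sqrt r}{\kappa_1}+\frac{2\beta\sqrt c}{\kappa_2}\right)
\end{aligned}\tag{6}
$$

*for all positive numbers $\gamma_1,\gamma_2,\kappa_1,\kappa_2$ such that*

$$
(gn+1)\kappa_1^2\le4(\gamma_1+1),\qquad \kappa_2^2\le8(\gamma_2+1). \tag{7}
$$

Eq. (6) is exactly the inequality of [9, Theorem 1]. There it is asserted with probability at least $1-\varepsilon$, for $\alpha>\lambda$ and $\beta>\lambda/\sqrt n$, and with $\kappa_1=\kappa_1(r)$ and $\kappa_2=\kappa_2(c)$ given by Assumption 1 in the Appendix. That assumption implies Eq. (7) by Lemma 2, so Theorem 1 contains the original statement. Unlike the assumption, Eq. (7) can be satisfied in every instance, and Eq. (5) requires neither.

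These bounds do not depend on the magnitudes of the centroids or of the outliers. They should be read as stability bounds. Since $\alpha\ge\lambda$, they do not show that the fit is closer to $P^*+Q^*$ than $X$ is.

## V. Examples

### A. An exactly solvable instance

Let $n=m+1$ with $m\ge2$ even, let $d\ge2$ and $\alpha=r=c=1$, and let all weights equal $g>0$. Suppose that

$$
g\sqrt{nm/(d-1)}\le\beta\le gm^{3/2}/2. \tag{8}
$$

In $\mathbb R^d$, put $u=(d-1)^{-1/2}(1,\dots,1,0)^T$ and $f=(0,\dots,0,1)^T$. In $\mathbb R^n$, put $h=n\mathbf e_1-\mathbf 1$, so that $\|h\|^2=nm$. Let $v\in\mathbb R^n$ have first entry zero and all other entries $\pm m^{-1/2}$, half with each sign. Take $\delta=0$ and

$$
P^*=(gn+1)u\mathbf e_1^T,\quad Q^*=(\beta+1)fv^T,\quad \hat P=u(\mathbf e_1+g\mathbf 1)^T,\quad \hat Q=fv^T.
$$

Then $Z=guh^T+\beta fv^T$, and Eq. (4) holds by the lower bound in Eq. (8). For Eq. (3), choose

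$$
u_{1k}=u,\qquad u_{jk}=\frac{\beta(v_j-v_k)}{gm}\,f\quad(2\le j<k).
$$

These vectors have norm at most one by the upper bound in Eq. (8). They represent $Z$ because $\sum_{k\ge2}(\mathbf e_1-\mathbf e_k)=h$ and $\sum_{2\le j<k}(v_j-v_k)(\mathbf e_j-\mathbf e_k)=mv$. Hence $(\hat P,\hat Q)$ is a global minimizer, and

$$
\|\Delta\|_F^2=g^2nm+\beta^2. \tag{9}
$$

### B. Sharpness of the constants

**Proposition 1.** *Fix $\gamma_1,\gamma_2,t>0$. If either $4$ or $8$ in Eq. (7) is replaced by a larger constant $C$, then Eq. (6) can fail with probability arbitrarily close to one, even when $\alpha>\lambda$ and $\beta>\lambda/\sqrt n$.*

*Proof.* We use the instance above with $n$ large. Both choices below satisfy Eq. (8).

For $C>4$, take $g=\beta=\kappa_2=1$, $d=nm+1$ and $\kappa_1^2=C(\gamma_1+1)/(n+1)$. By Eq. (9), the left side of Eq. (6) is $n^2/2+O(n)$. The right side is $2n^2/C+O(n^{3/2})$, which is smaller.

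For $C>8$, take $g=1/n$, $d=2$, $\kappa_1=1$, $\beta=m^{3/2}/(2n)$ and $\kappa_2^2=C(\gamma_2+1)$. The left side is at least $\beta^2/2$. The right side is $4\beta^2/C+O(\beta)$, which is smaller because $\beta\to\infty$.

Now fix such an instance and add noise. Let $M,M'$ be optimal fits $\hat P+\hat Q$ for data $X,X'$, with residuals $Z,Z'$. Monotonicity of the subdifferentials of the two penalties gives $\langle Z-Z',M-M'\rangle\ge0$, and therefore the classical estimate $\|M-M'\|_F\le\|X-X'\|_F$. Noise thus changes $\|\Delta\|_F$ by at most $\|\delta\|_F$. As $\sigma\to0$, the strict violation persists with probability tending to one, and $\lambda\to0$. □

## VI. Conclusion

The performance bound for robust convex clustering follows from a row-by-row reading of the optimality conditions and one chi-squared estimate. The proof needs no cone argument, no error bounds for the separate components and no lower bound on $\beta$. The restricted eigenvalue assumption can be replaced by Eq. (7), whose two constants are optimal.

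## Reference

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40(2):1171–1197, 2012.

[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

[3] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. In *ACM SIGKDD*, pages 895–903, 2012.

[4] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[5] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *arXiv:1305.2714*, 2013.

[6] S. Rosen and J. Xu. Affinity graph connectivity in convex clustering. *arXiv:2605.24673*, 2026.

[7] D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22(9):1–32, 2021.

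[8] K. M. Tan and D. Witten. Statistical properties of convex clustering. *Electronic Journal of Statistics*, 9(2):2324–2347, 2015.

[9] Q. Wang, P. Gong, S. Chang, T. S. Huang, and J. Zhou. Robust convex clustering analysis. In *IEEE ICDM*, 2016.

## Appendix

We begin with a deterministic bound. Let $S$ be the set of pairs $j<k$ with $P^*_j\ne P^*_k$, and put $W=(\sum_{S}w_{jk}^2)^{1/2}$.

**Theorem 2.** *For every matrix $\delta$ and all $\alpha,\beta>0$, every global minimizer of Eq. (1) satisfies*

$$
\|\Delta\|_F\le\|\delta\|_F+\sqrt{\alpha^2nW^2+\beta^2c}. \tag{10}
$$

*Proof.* Let $V=\alpha\sum_{S}w_{jk}u_{jk}(\mathbf e_j-\mathbf e_k)^T$ be the part of Eq. (3) that joins different true clusters. We have

$$
\sum_{j<k}\|V_j-V_k\|^2=n\|V\|_F^2-\Big\|\sum_jV_j\Big\|^2\le n\|V\|_F^2 .
$$

The Cauchy–Schwarz inequality then gives

$$
\|V\|_F^2=\alpha\sum_Sw_{jk}\langle u_{jk},V_j-V_k\rangle\le\alpha W\sqrt n\,\|V\|_F,
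$$

so $\|V\|_F\le\alpha W\sqrt n$.

Since $\Delta=\delta-Z$, Eq. (4) shows that every row satisfies

$$
\|\Delta^i\|\le\|\delta^i\|+\beta. \tag{11}
$$

We claim that a row with $(Q^*)^i=0$ also satisfies

$$
\|\Delta^i\|\le\|\delta^i\|+\|V^i\|. \tag{12}
$$

If $\|V^i\|\ge\beta$, this follows from Eq. (11). Otherwise Eq. (4) gives

$$
\langle Z^i-V^i,\hat Q^i\rangle\ge(\beta-\|V^i\|)\,\|\hat Q^i\|\ge0.
$$

Since $P_j^*=P_k^*$ for the pairs outside $S$, Eq. (3) gives

$$
\langle Z^i-V^i,\hat P^i-(P^*)^i\rangle=\alpha\sum_{j<k,\ (j,k)\notin S}w_{jk}\,(u_{jk})_i^2\,\|\hat P_j-\hat P_k\|\ge0.
$$

Adding these two inequalities yields $\langle\delta^i-\Delta^i-V^i,\Delta^i\rangle\ge0$. Hence $\|\Delta^i\|\le\|\delta^i-V^i\|$, which proves the claim.

Use Eq. (11) on the at most $c$ nonzero rows of $Q^*$, and Eq. (12) on the other rows. The triangle inequality in $\mathbb R^d$ gives $\|\Delta\|_F\le\|\delta\|_F+(\|V\|_F^2+\beta^2c)^{1/2}$, and Eq. (10) follows. □

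The noise enters only through the standard Chernoff bound.

**Lemma 1.** $\Pr(\|\delta\|_F>\lambda)\le\varepsilon^n$.

*Proof.* The variable $Y=\|\delta\|_F^2/\sigma^2$ is chi-squared with $nd$ degrees of freedom. For $\theta=t/(2(d+t))$, Markov's inequality applied to $e^{\theta Y}$ gives

$$
\Pr\big(Y>n(d+t)\big)\le e^{-\theta n(d+t)}(1-2\theta)^{-nd/2}=e^{-nt/2}(1+t/d)^{nd/2}=\varepsilon^n.\qquad\square
$$

*Proof of Theorem 1.* Every pair in $S$ involves a nonzero column of $P^*$, so $W^2\le g^2rn$. By Lemma 1, with probability at least $1-\varepsilon^n$ we have $\|\delta\|_F\le\alpha\le\alpha\sqrt r$. Theorem 2 then gives Eq. (5).

Next put

$$
a=\frac{\alpha\sqrt r}{\kappa_1},\qquad b=\frac{\beta\sqrt c}{\kappa_2},\qquad A=(gn+1)(\gamma_1+1),\qquad B=2(\gamma_2+1).
$$

Eq. (7) says that $(gn+1)\kappa_1\le2\sqrt A$ and $\kappa_2\le2\sqrt B$. By Eq. (5) and the Cauchy–Schwarz inequality,

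$$
\tfrac12\|\Delta\|_F^2\le2\big(\sqrt A\,a+\sqrt B\,b\big)^2\le(Aa+Bb)(2a+2b).
$$

This is Eq. (6). □

It remains to compare Eq. (7) with the hypothesis of [9]. Let $J$ index the nonzero columns of $P^*$, and let $I$ index the nonzero rows of $Q^*$.

**Assumption 1** (from [9]). *Given $\gamma_1,\gamma_2>0$, let $R$ consist of the pairs $(G,H)$ of nonzero $d\times n$ matrices with*

$$
\sum_{j\notin J}\|G_j\|\le\gamma_1\sum_{j\in J}\|G_j\|,\qquad \sum_{i\notin I}\|H^i\|\le\gamma_2\sum_{i\in I}\|H^i\|.
$$

*The following minima exist and are positive:*

$$
\kappa_1(r)=\min_{R}\frac{\|G+H\|_F}{\sum_{j\in J}\|G_j\|},\qquad \kappa_2(c)=\min_{R}\frac{\|G+H\|_F}{\sum_{i\in I}\|H^i\|}.
$$

The notation of [9] can also be read as minimizing over all supports with $|J|\le r$ and $|I|\le c$. The next proof covers both readings.

**Lemma 2.** *Assumption 1 implies Eq. (7) for $\kappa_1=\kappa_1(r)$ and $\kappa_2=\kappa_2(c)$.*

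*Proof.* The minima exist, so $R$ is nonempty, and hence so are $I$ and $J$. Let $E$ have an entry $1$ at one position in $I\times J$ and zeros elsewhere. For every $s\ge0$, the pair $(E,-(1+s)E)$ lies in $R$. Thus $\kappa_1(r)\le s$ and $\kappa_2(c)\le s/(1+s)$. Take $s=(gn+1)^{-1/2}$. □

**Remark.** Taking $s=0$ in this proof shows that Assumption 1 is never satisfied. Theorem 1 still applies in a natural range when this cancellation is excluded. Suppose that $I$ and $J$ are nonempty, and take infima over the pairs in $R$ with $\langle G,H\rangle\ge0$. The constants become $\kappa_1=|J|^{-1/2}$ and $\kappa_2=|I|^{-1/2}$. Indeed, these are lower bounds by the Cauchy–Schwarz inequality, and they are approached when $G$ and $H$ are positive multiples of the indicator matrix of $I\times J$. Eq. (7) then reduces to $gn+1\le4(\gamma_1+1)|J|$. This holds, for example, when $g\le1$ and at least $(n+1)/4$ data points have a nonzero centroid.
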